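\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{proposition}{Proposition}
\biboptions{sort&compress}

\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bw}{\mathbf w}
\newcommand{\bn}{\mathbf n}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\T}{^{\rm T}}
\newcommand{\xml}{\widehat{\mathbf x}_{\rm ML}}

\begin{document}
\begin{frontmatter}

\title{A Short Derivation of Strong Duality and the Maximum Likelihood
Estimator for Linear Regression with Gaussian Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear regression with a Gaussian random measurement matrix leads to a
nonconvex maximum likelihood estimation (MLE) problem. Guo, Zhu, Jiang and Qu
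showed that, for a mean matrix of any size and rank, this problem is equivalent
to a convex one with strong duality. They obtained the estimator by invoking
Slater's theorem and solving the Karush--Kuhn--Tucker (KKT) system in four
cases. This paper gives a simpler proof of these results. Completing squares in
the Lagrangian exhibits optimal multipliers, the optimal value and all optimal
points at once, so no duality theorem is used and no KKT system is solved. The
four cases become instances of one formula, which also holds for the
exceptional observations that the earlier derivation does not cover. Two exact
examples illustrate the formula.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Least squares (LS) is the standard estimator in linear regression, but it
treats the measurement matrix as exact. When the matrix is uncertain, the
appropriate estimator depends on how the uncertainty is described. A
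deterministic matrix observed in noise gives total least squares \cite{TLS}, and
a matrix confined to a bounded set gives robust estimation \cite{robust}. The
random variable (RV) model, considered here, takes the matrix to be Gaussian
with known mean and variance. The variance of the observations then depends on
the unknown vector, and the maximum likelihood estimation (MLE) problem is
nonconvex.

For a mean matrix of full column rank, Wiesel, Eldar and Beck \cite{WEB} reduced
the MLE to a unimodal line search. Wiesel, Eldar and Yeredor \cite{WEY} showed
that the estimator is a regularized or deregularized LS solution, and gave three
methods for finding its parameter. Guo, Zhu, Jiang and Qu \cite{GZJQ} allowed
arbitrary size and rank. They lifted the MLE to a linearly constrained problem,
proved its convexity through a Hessian and a Schur complement, and deduced
strong duality from Slater's theorem. Most of their derivation is then spent
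solving the Karush--Kuhn--Tucker (KKT) system in four cases, which yields the
algorithm GRV-ML.

In this work, the results of \cite{GZJQ} are proved from one identity, equation
\eqref{identity}, in which the Lagrangian is split into squares, linear terms
and a function of one variable. The identity replaces both Slater's theorem and
the case-by-case solution of the KKT system. Apart from the singular value
decomposition (SVD), the tools are the arithmetic--geometric mean inequality,
the inequality $\log t\le t-1$ and the intermediate value theorem.

The lifted problem and the scalar function $g$ below are those of \cite{GZJQ},
although no result of that paper is assumed. Convexification by squaring the
variables goes back to Ben-Tal and Teboulle \cite{BT}. Completing the square
after a positive semidefinite shift, and adding an eigenvector in the ``hard
case'', are classical devices for the trust region subproblem \cite{Gay,MS}.
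That theory has been extended to quadratics with a convex norm penalty
\cite{HSY,SXL}. The contribution here is to apply these devices directly to the
Lagrangian of the lifted likelihood.

\section{Problem Formulation}
This section fixes the model and lists the results of \cite{GZJQ} to be proved.
The observation is
\begin{equation}
\by=(\bH+\mathbf E)\bx+\boldsymbol\epsilon ,
\end{equation}
where $\bH\in\mathbb R^{M\times N}$ is known and $\bx\in\mathbb R^N$ is unknown.
The entries of $\mathbf E$ and $\boldsymbol\epsilon$ are independent centered
Gaussian variables with known variances $\sigma_e^2>0$ and
$\sigma_\epsilon^2>0$, respectively. Hence
$\by\sim\mathcal N(\bH\bx,s(\bx)\mathbf I_M)$ with
\begin{equation}
s(\bx)=\sigma_e^2\|\bx\|_2^2+\sigma_\epsilon^2 ,
\end{equation}
and the ML estimates $\xml$ are the solutions of
\begin{equation}\label{mle}
\underset{\bx\in\mathbb R^N}{\operatorname{minimize}}\quad
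f(\bx)=\frac{\|\by-\bH\bx\|_2^2}{2s(\bx)}+\frac M2\log s(\bx).
\end{equation}

The main result of \cite{GZJQ} has three parts, valid for all $M$, $N$ and
$R=\operatorname{rank}(\bH)$.
\begin{enumerate}
\item[(A)] Problem \eqref{mle} is equivalent to the lifted problem
\eqref{lift}, which is convex.
\item[(B)] The lifted problem satisfies strong duality, and its KKT conditions
characterize its solutions.
\item[(C)] The ML estimates are given either in closed form or through the zero
of an increasing scalar function $g$.
\end{enumerate}
Part (A) is Proposition~\ref{prop1}. Parts (B) and (C) are contained in
Propositions~\ref{prop2} and~\ref{prop3}. All three propositions hold for every
$\by\in\mathbb R^M$.

\section{A Lagrangian Identity and a Unified Solution}
Let $\bH=\mathbf U\boldsymbol\Sigma\bV\T$ be a full SVD with singular values
$\lambda_1\ge\dots\ge\lambda_R>0$, and put $\lambda_j=0$ for $R<j\le N$. Define
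\begin{equation}
\widetilde{\bx}=\bV\T\bx,\quad \widetilde{\by}=\mathbf U\T\by,\quad
\mathbf c=\bV\T\bH\T\by,\quad J=\{j:c_j\ne0\}.
\end{equation}
Thus $c_j=\lambda_j\widetilde y_j$ for $j\le R$, $c_j=0$ for $j>R$, and
\begin{equation}\label{residual}
\|\by-\bH\bx\|_2^2=\|\by\|_2^2+
\sum_{j=1}^N\left(\lambda_j^2\widetilde x_j^2-2c_j\widetilde x_j\right).
\end{equation}
In this notation, the lifted problem \cite[Eq.~(16)]{GZJQ} is
\begin{subequations}\label{lift}
\begin{align}
&\underset{\bw,z}{\operatorname{minimize}}&&F(\bw,z)\\
&\text{subject to}&&\sigma_e^2\sum_{j=1}^Nw_j+\sigma_\epsilon^2z=1,
\qquad\bw\ge\mathbf 0,\label{cons}
\end{align}
\end{subequations}
where
\begin{equation}
F(\bw,z)=\frac z2\|\by\|_2^2+\frac12\sum_{j=1}^N\lambda_j^2w_j
-\sum_{j\in J}|c_j|\sqrt{w_jz}-\frac M2\log z
\end{equation}
has domain $\mathcal D=\{(\bw,z):z>0,\ w_j\ge0\text{ for }j\in J\}$. The lifting
map is $T(\bx)=(\widetilde{\bx}^2/s(\bx),\,1/s(\bx))$, with the square taken
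componentwise.

\begin{proposition}\label{prop1}
Problem \eqref{lift} is convex and has the same optimal value as \eqref{mle}. A
vector $\bx$ solves \eqref{mle} if and only if $T(\bx)$ solves \eqref{lift} and
$c_j\widetilde x_j\ge0$ for all $j$.
\end{proposition}

\begin{proof}
For $w\ge0$ and $z>0$, the arithmetic--geometric mean inequality gives
$-2\sqrt{wz}=\sup_{\tau>0}(-\tau w-z/\tau)$. A supremum of linear functions is
convex, and so is $-\log z$. Hence $F$ is convex, while the constraints are
linear.

Every $T(\bx)$ is feasible, and by \eqref{residual},
\[
f(\bx)=F(T(\bx))+\frac1{s(\bx)}\sum_{j\in J}
\left(|c_j\widetilde x_j|-c_j\widetilde x_j\right).
\]
The sum is nonnegative and vanishes exactly when all $c_j\widetilde x_j\ge0$.
Conversely, if $(\bw,z)$ is feasible and $\widetilde x_j=\pm\sqrt{w_j/z}$, then
$s(\bx)=1/z$, so $T(\bx)=(\bw,z)$. The signs can be chosen to make the sum
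vanish, and the remaining claims follow.
\end{proof}

With multipliers $\nu\in\mathbb R$ and $\bet\ge\mathbf 0$, the Lagrangian of
\eqref{lift} is
\begin{equation}\label{lagr}
L(\bw,z,\nu,\bet)=F(\bw,z)
+\nu\Big(\sigma_e^2\sum_{j=1}^Nw_j+\sigma_\epsilon^2z-1\Big)-\bet\T\bw .
\end{equation}
Put $p_j(\nu)=\lambda_j^2+2\nu\sigma_e^2$, and let
$\mathcal I=\{\nu:p_j(\nu)>0\text{ for all }j\in J\}$, an open interval
containing $[0,\infty)$. For $\nu\in\mathcal I$, define
\begin{equation}
\xi_j(\nu)=\begin{cases}c_j/p_j(\nu),&j\in J,\\0,&j\notin J,\end{cases}
\qquad
q(\nu)=\|\by\|_2^2+2\nu\sigma_\epsilon^2-\sum_{j\in J}\frac{c_j^2}{p_j(\nu)} .
\end{equation}
The argument $\nu$ is omitted when it is clear. For $j\in J$ one has
\[
p_jw_j-2|c_j|\sqrt{w_jz}=p_j\big(\sqrt{w_j}-|\xi_j|\sqrt z\big)^2-zc_j^2/p_j .
\]
Inserting this in \eqref{lagr} gives, on all of $\mathcal D$, the identity
\begin{equation}\label{identity}
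\boxed{\begin{aligned}
2L={}&\sum_{j\in J}p_j\big(\sqrt{w_j}-|\xi_j|\sqrt z\big)^2
+\Big(\sum_{j\notin J}p_jw_j-2\bet\T\bw\Big)\\
&+(qz-M\log z)-2\nu .
\end{aligned}}
\end{equation}

The identity suggests the minimizer $z=M/q$, $\bw=z\bxi^2$. This point meets the
equality constraint when $q=Ms(\bxi)$, so we define $g$ on $\mathcal I$ by
\begin{equation}\label{gdef}
2g(\nu)=q-Ms(\bxi)=\|\by\|_2^2+(2\nu-M)\sigma_\epsilon^2
-\sum_{j\in J}c_j^2\Big(\frac1{p_j}+\frac{M\sigma_e^2}{p_j^2}\Big).
\end{equation}

\begin{proposition}\label{prop2}
The function $g$ is strictly increasing on $\mathcal I$. It has exactly one zero
$\bar\nu$ there, and $\bar\nu\le M/2$.
\end{proposition}

\begin{proof}
Each $p_j$ in \eqref{gdef} is positive, affine and increasing, so $g$ is
continuous and strictly increasing. It tends to $-\infty$ at the left end of
$\mathcal I$, where either $p_j\downarrow0$ for some $j\in J$, or $J$ is empty
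and $\nu\to-\infty$. At $\nu=M/2$ we have
$c_j^2=\widetilde y_j^2(p_j-M\sigma_e^2)$ for $j\in J$, so the $j$th summand in
\eqref{gdef} equals
$\widetilde y_j^2(1-M^2\sigma_e^4/p_j^2)\le\widetilde y_j^2$. Thus $g(M/2)\ge0$,
and the intermediate value theorem applies.
\end{proof}

To obtain a lower bound from \eqref{identity}, we also need $p_j\ge0$ for
$j\notin J$. We therefore choose
\begin{equation}\label{mult}
\nu^\star=\max\Big\{\bar\nu,\,-\frac{\lambda_N^2}{2\sigma_e^2}\Big\},
\qquad
\eta_j^\star=\begin{cases}0,&j\in J,\\p_j(\nu^\star)/2,&j\notin J.\end{cases}
\end{equation}

\begin{proposition}\label{prop3}
Problem \eqref{lift} attains its minimum and satisfies strong duality, with dual
solution $(\nu^\star,\bet^\star)$ and optimal value
\begin{equation}\label{value}
d=\frac M2-\nu^\star+\frac M2\log\frac{q(\nu^\star)}M .
\end{equation}
Its KKT conditions are necessary and sufficient for optimality. With
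$\mathbf A=\bH\T\bH+2\nu^\star\sigma_e^2\mathbf I_N$ and $\dagger$ denoting the
pseudoinverse, the ML estimates are exactly the vectors
\begin{equation}\label{solution}
\xml=\mathbf A^\dagger\bH\T\by+\bn,\qquad
\mathbf A\bn=\mathbf 0,\qquad
\|\bn\|_2^2=\frac{2g(\nu^\star)}{M\sigma_e^2}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\nu^\star\ge\bar\nu$, we have $\nu^\star\in\mathcal I$. Evaluate $p_j$,
$\bxi$, $q$ and $g$ at $\nu^\star$. By \eqref{mult} and Proposition~\ref{prop2},
all $p_j\ge0$, $g\ge0$, and at least one of $g$ and $p_N$ is zero. In
particular, $\bet^\star\ge\mathbf 0$ and $q=2g+Ms(\bxi)>0$.

At $(\nu^\star,\bet^\star)$, the first sum in \eqref{identity} is nonnegative
and the bracket after it is zero. The inequality $\log t\le t-1$ with $t=qz/M$
gives $qz-M\log z\ge M+M\log(q/M)$, with equality exactly at $z=M/q$. Hence
\begin{equation}\label{lower}
L(\bw,z,\nu^\star,\bet^\star)\ge d\qquad\text{on }\mathcal D .
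\end{equation}
At a feasible point,
$F(\bw,z)=L(\bw,z,\nu^\star,\bet^\star)+\sum_j\eta_j^\star w_j\ge d$, with
equality if and only if
\begin{equation}\label{equality}
z=M/q,\qquad w_j=z\xi_j^2\ \ (j\in J),\qquad p_jw_j=0\ \ (j\notin J).
\end{equation}
Under \eqref{equality}, the equality constraint in \eqref{cons} reads
\begin{equation}\label{slack}
\sigma_e^2\sum_{j\notin J}w_j=1-zs(\bxi)=\frac{2gz}M .
\end{equation}
These conditions have a solution with $\bw\ge\mathbf 0$. If $g=0$, take $w_j=0$
for all $j\notin J$. If $g>0$, then $p_N=0$ and $N\notin J$, so $w_N$ can carry
the whole sum. The primal minimum is therefore $d$. No dual value exceeds $d$,
because $L\le F$ at feasible points whenever $\bet\ge\mathbf 0$. Together with
\eqref{lower}, this proves strong duality.

By \eqref{equality}, every optimal point lies in the interior of $\mathcal D$,
satisfies $\eta_j^\star w_j=0$ for all $j$, and attains the bound \eqref{lower}.
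The gradient of $L(\cdot,\cdot,\nu^\star,\bet^\star)$ thus vanishes there, and
the KKT conditions hold. Conversely, a KKT point with multipliers $(\nu,\bet)$
minimizes the convex function $L(\cdot,\cdot,\nu,\bet)$. This function equals
$F$ at that point and is at most $F$ on the feasible set, so the point is
optimal.

Finally, Proposition~\ref{prop1} and $\widetilde x_j^2=w_j/z$ turn
\eqref{equality} and \eqref{slack} into
\[
\widetilde x_j=\xi_j\ \ (j\in J),\qquad
p_j\widetilde x_j=0\ \ (j\notin J),\qquad
\sum_{j\notin J}\widetilde x_j^2=\frac{2g}{M\sigma_e^2}.
\]
This is \eqref{solution}, since
$\mathbf A=\bV\operatorname{diag}(p_1,\dots,p_N)\bV\T$ and
$\mathbf A^\dagger\bH\T\by=\bV\bxi$.
\end{proof}

The proof of (A)--(C) is now complete. For comparison, we read off the
statements of \cite{GZJQ} in their original form. Let
$\rho=\sum_{j>R}\widetilde y_j^2$. Substituting
$\|\by\|_2^2=\sum_{j\le R}\widetilde y_j^2+\rho$ in \eqref{gdef} shows that $g$
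is the function in \cite[Eq.~(49)]{GZJQ}. For $R\ge1$, the interval $\mathcal I$
contains $(-\lambda_R^2/(2\sigma_e^2),\infty)$ and equals it when
$\widetilde y_R\ne0$, an event of probability one. On this event,
Proposition~\ref{prop2} gives \cite[Proposition~2]{GZJQ}. Example~2 below shows
that some such condition is needed for that statement.

The four cases of \cite{GZJQ} are indexed by $R$ and
$S=2g(0)/(\sigma_e^2\rho)$, where $S=-\infty$ if $\rho=0$. Since
$2g(0)=\rho-Ms(\bH^\dagger\by)$, the quantity $S$ always has the sign of $g(0)$,
which is the sign of $-\bar\nu$.

\subsection{Case $R\le N-1$}
Here $\lambda_N=0$, so $\nu^\star=\max\{\bar\nu,0\}$. If $S\ge0$, then
$\nu^\star=0$ and \eqref{solution} becomes
\begin{equation}
\xml=\bH^\dagger\by+\bn,\qquad\bH\bn=\mathbf 0,\qquad\|\bn\|_2^2=S\rho/M .
\end{equation}
If $S<0$, then $\nu^\star=\bar\nu\in(0,M/2]$ and the unique estimate is
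\begin{equation}\label{ridge}
\xml=\left(\bH\T\bH+2\bar\nu\sigma_e^2\mathbf I_N\right)^{-1}\bH\T\by .
\end{equation}

\subsection{Case $R=N$}
Suppose that $\bar\nu>-\lambda_N^2/(2\sigma_e^2)$, as is always the case when
$\widetilde y_N\ne0$ or $S\le0$. Then $\nu^\star=\bar\nu$, and \eqref{ridge} is
again the unique estimate. For $S=0$ it is the LS solution. Otherwise,
$\bar\nu\in(-\lambda_N^2/(2\sigma_e^2),0)$ for $S>0$ and $\bar\nu\in(0,M/2]$ for
$S<0$. The remaining possibility, $\bar\nu\le-\lambda_N^2/(2\sigma_e^2)$, has
probability zero and is not treated in \cite{GZJQ}. Formula \eqref{solution}
applies to it unchanged.

\medskip
An implementation need not distinguish these cases, as Algorithm~\ref{alg}
shows. Every midpoint $\nu$ in Step~2 exceeds $-\lambda_N^2/(2\sigma_e^2)$. It
therefore lies in $\mathcal I$ and satisfies $g(\nu)\ge0$ exactly when
$\nu\ge\nu^\star$, so the bisection converges to $\nu^\star$. Each evaluation of
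$g$ takes $\mathcal O(N)$ operations. With the SVD and ${\rm Iter}$ bisection
steps, the cost is $\mathcal O(MN^2+N\,{\rm Iter})$, as in \cite{GZJQ}.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{GRV-ML \cite{GZJQ} with its cases merged}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bH$, $\by$, $\sigma_e^2$, $\sigma_\epsilon^2$
\STATE Compute $\bV$, $\lambda_1,\dots,\lambda_N$ and $\mathbf c=\bV\T\bH\T\by$.
\STATE Find $\nu^\star$ by bisecting $[-\lambda_N^2/(2\sigma_e^2),\,M/2]$,
keeping the left half if $g\ge0$ at the midpoint and the right half otherwise.
\STATE \textbf{return}
$\bV\bxi(\nu^\star)+\sqrt{2g(\nu^\star)/(M\sigma_e^2)}\,\mathbf v_N$, where
$\mathbf v_N$ is the last column of $\bV$.
\end{algorithmic}
\end{algorithm}

\section{Numerical Examples}
Both examples take $\sigma_e^2=\sigma_\epsilon^2=1$ and can be checked by hand.

\subsection{Example 1 where $R=M<N$}
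Let $M=1$, $N=2$, $\bH=[1,1]$ and $y=11/2$. Then $J=\{1\}$, $c_1^2=121/2$ and
$p_1=2+2\nu$. At $\nu=3/8$ we find $q=s(\bxi)=9$, so $\nu^\star=\bar\nu=3/8$.
The unique estimate is $\xml=[2,2]\T$. Formula \eqref{value} and direct
evaluation of $f$ both give $1/8+\log3$.

\subsection{Example 2 where $R=N$ and $g(\nu^\star)>0$}
Let $M=2$, $N=1$, $\bH=[1,0]\T$ and $\by=[0,2]\T$. Then $J$ is empty and
$g(\nu)=1+\nu$, which has no zero in the interval $(-1/2,1]$ of
\cite[Proposition~2]{GZJQ}. Equations \eqref{mult}--\eqref{solution} give
$\nu^\star=-1/2$, $d=3/2+\log(3/2)$ and the two estimates $\pm1/\sqrt2$. As a
check, $f=1/2+3/(2s)+\log s$ with $s=1+x^2$, and this is smallest at $s=3/2$.

\section{Conclusion}
The convexity, strong duality and solution formulas of \cite{GZJQ} have been
derived for every size and rank of the mean matrix, without a duality theorem or
a case-by-case solution of the KKT system. Once squares are completed in the
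Lagrangian, the optimal multiplier is the larger of the zero of $g$ and
$-\lambda_N^2/(2\sigma_e^2)$. The conditions for equality then describe all ML
estimates for every observation.

\end{document}
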